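# On the number of pixels that a spherical eye needs to find a target

Claude

*Autonomous unpublished manuscript*

The logarithmic map of the visual field has been explained as the layout that brings a target to area centralis (AC) in the fewest saccades for a given number of pixels. If AC has relative radius $\eta$, this map uses of order $\ln(1/\eta)$ pixels and $\ln(1/\eta)$ saccades. We ask how far this can be improved as $\eta\to0$, for a noiseless reflex without memory in which each convex pixel triggers one fixed saccade. On a flat field, where saccades commute, only a constant factor can be saved. On the sphere saccades are rotations, and we construct a retina that has the same speed, up to a constant factor, with $O((\ln\ln 1/\eta)^3)$ pixels. We also prove that this speed requires at least $(\ln\ln 1/\eta)^{1-o(1)}$ pixels. The budget can thus be reduced exponentially, and no further. For budgets $N$ at most polynomial in $\ln(1/\eta)$, we show that the full capacity of the optic nerve, $\ln N$ per fixation, is asymptotically attainable exactly when $\ln N/\ln\ln\ln(1/\eta)\to\infty$.

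The primate map from visual field to cortex is approximately logarithmic (Daniel and Whitteridge, 1961; Schwartz, 1977). Koulakov (2010) proposed a reason. He fixed the number $N$ of saccadic pixels and minimized the number $n$ of saccades needed to carry a target from a field of radius $R$ into an AC of radius $r=\eta R$. Among power-law sampling densities, the optimum tends to the logarithmic map as $\eta\to0$. Write

$$L=\ln(1/\eta),\qquad \lambda=\ln L .$$

For the logarithmic map his recursion gives

$$n=\frac{2L}{\ln (N/2\pi L)}. \qquad (1)$$

The budget is divided by $L$ because every octave of eccentricity has its own pixels. Is this division unavoidable?

To answer this we take the pixels literally and allow any layout. Directions in the frame of the eye form a unit sphere, with line of sight $e$. The target appears uniformly in the open cap of fixed radius $R\le\pi/2$ around $e$, and AC is the cap of radius $r$. A *retina* is a tiling of the sphere by at most $N$ spherical triangles, called pixels, with one rotation $g_i$ for each pixel. A target at a point $z$ of pixel $i$ is moved to $g_iz$, and this repeats until it is in AC. Let $n(N,\eta)$ be the infimum, over all retinas, of the mean number of saccades.

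A tiling by $N$ convex pixels can be cut into $O(N)$ triangles, so our results also hold for general convex pixels. Allowing pixels outside the field only strengthens the lower bounds, and our construction never uses them. Throughout, $\eta\to0$ and $4\le N\le L^{O(1)}$.

Each fixation has at most $N$ outcomes, and the area in which the target may lie must shrink by a factor of order $e^{2L}$. This gives the capacity bound

$$n\ge(2-o(1))\,\frac{L}{\ln N}. \qquad (2)$$

On a flat field saccades are translations, whose order does not matter, and the count is more severe (see Methods). There $n=O(L)$ requires $N$ of order at least $L$, and if $N/L\to\infty$ then $n\ge(2-o(1))L/\ln(N/L)$. So in the plane no layout improves on Eq. (1) at leading order.

Rotations do not commute, and the oculomotor system is known to take this into account (Tweed et al., 1999). Our first result is that this changes the scaling law. Call a saccade *torsion-free* if its axis is perpendicular to the current line of sight. Like a flat saccade, it is specified by an amplitude and a direction.

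**Theorem 1.** *(a) There is a retina with $O(\lambda^3)$ pixels, using only torsion-free saccades, that brings every target in the field to AC in $O(L)$ saccades.*

*(b) If $N/\lambda^3\to\infty$, there is a retina with at most $N$ pixels that brings every target in the field to AC in at most*

$$(2+o(1))\,\frac{L}{\ln(N/\lambda^3)} \qquad (3)$$

*saccades. Twice this number suffices with torsion-free saccades.*

With the budget of part (a), a flat retina needs at least $\exp(cL/\lambda^3)$ saccades on average.

The construction uses the same pixels at every scale. A fan of wedges with a common apex measures the direction of a target equally well at any distance from the apex. To use it, the eye must first displace the target by a distance matched to the current error. A commutator of two small rotations multiplies their angles, so about $\lambda$ rotations supply displacements of all $L$ scales. The index of the current scale is stored in the position of the target itself.

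The second result limits every such scheme.

**Theorem 2.** *(a) There is a constant $c>0$ such that, if $N\ln N\le c\lambda$, then*

$$n(N,\eta)\ge \frac{c\,L\lambda}{N\ln N}. \qquad (4)$$

*(b) For fixed $\gamma>1$ and $N\le\lambda^\gamma$,*

$$n(N,\eta)\ge\left(\frac1\gamma+\frac1{\gamma-1}-o(1)\right)\frac{L}{\ln\lambda}. \qquad (5)$$

For $N=\lambda^\gamma$ with $\gamma>3$, Eqs. (3) and (5) replace the divisor $2\pi L$ of Eq. (1) by one between $\lambda^{1/2-o(1)}$ and $\lambda^{3+o(1)}$. The theorems also locate the threshold for Eq. (2) exactly.

**Corollary.** *We have $n(N,\eta)=(2+o(1))L/\ln N$ if and only if $\ln N/\ln\lambda\to\infty$.*

The closest earlier results concern quantized control. Elia and Mitter (2001) derived logarithmic quantizers for linear systems. Fagnani and Zampieri (2004, 2005) and Delvenne (2006) studied the trade-off between the number of cells, the entrance time and the contraction, again for linear systems. The flat count above is an elementary bound of this kind.

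For rotations, certain fixed finite sets reach precision $\eta$ with words of length $O(L)$ (Harrow et al., 2002). A bounded number of pixels would therefore suffice if pixels could be arbitrary sets. Eq. (4) shows that this fails for convex pixels, which must also find out where the target is.

We borrow several tools. Commutators produce small steps in the Solovay–Kitaev algorithm, in particular the "roughly exponential steps" of Kuperberg (2023), and they perform multiplication in Barrington (1989) and Ben-Or and Cleve (1992). Encoding a machine in a piecewise map goes back at least to Moore (1990). Eq. (4) is related to the theorem that piecewise isometries have zero entropy (Buzzi, 2001). That theorem concerns one fixed map, whereas here the retina may be redesigned for every $\eta$.

Our results are asymptotic and offer no saving at the primate value $\eta\approx0.01$. The construction needs exact rotations and very thin pixels, most of its saccades are detours, and Listing's law is not imposed. The exponent of $\lambda$ in the smallest budget for $n=O(L)$ lies between 1 and 3, and we do not determine it.

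In conclusion, speed and a limited optic nerve force the budget of the logarithmic map on a flat field, but not on a spherical one. A derivation of that budget for a rotating eye needs a further assumption, such as noise or saccades that always aim at the target.

**Methods**

Constants $c,C>0$ and those implied by $O(\cdot)$ may depend on $R$ and on fixed exponents. We take $\eta$ sufficiently small. Points on pixel borders may be assigned to any adjacent pixel.

*Counting bounds*

Let a retina have mean $n$, and let $k\ge n$ be an integer. By Markov's inequality, a fraction at least $1/(k+1)$ of the targets is acquired within $k$ saccades. Let the reflex continue after acquisition, and call the sequence of pixels visited the *itinerary*. The acquired targets with a given itinerary of length $k$ lie in $k+1$ caps of radius $r$. Hence

$$(k+1)^2N^k\ge c\,e^{2L}, \qquad (M1)$$

and $k=\lceil n\rceil$ gives Eq. (2).

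In the plane, at most $k$ saccades produce at most $\binom{N+k}{k}$ different displacements, so $(k+1)\binom{N+k}{k}\ge e^{2L}$. The three flat statements in the text follow by bounding the binomial coefficient by $(e+ek/N)^N$, $(e+eN/k)^k$ and $(k+1)^N$, respectively.

*Programs*

Put $e=(0,0,1)$, and let $z=(x,y)$ denote the direction of $(x,y,1)$. Straight lines are then great circles, rotations about $e$ act as plane rotations, and $|z|$ is the tangent of the eccentricity. Let $\exp a$ be the rotation about $a\in\mathbb R^3$ by the angle $|a|$. For small arguments,

$$(\exp a)\,z=z+(a_2,-a_1)+O(|a|^2+|a||z|), \qquad (M2)$$

$$\exp a\,\exp a'\,\exp(-a)\exp(-a')=\exp\big(a\times a'+O(|a||a'|(|a|+|a'|))\big). \qquad (M3)$$

Both are Taylor expansions. The remainder in (M3) has this form because it vanishes when either $a$ or $a'$ does. For a plane vector $v$ write $\hat v=(-v_2,v_1,0)$, so that $\exp\hat v$ is torsion-free and moves $z$ by approximately $v$. Put $X(t)=\exp(0,t,0)$ and $Y(t)=\exp(-t,0,0)$.

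Let $d$ be the least power of two with $2^d\ge L$, so $d=\Theta(\lambda)$. For integers $q\ge2$ and $w\ge d^3$, set

$$Q=q^w,\qquad \kappa=Q^{-3},\qquad \epsilon=\kappa^2,\qquad \rho_j=\epsilon^d4^{-j}.$$

A *program* is a finite acyclic graph of instructions with one entry. An instruction divides the plane into pieces, by at most one line or by a fan of rays from the origin. For each piece it prescribes a rotation, by an angle $O(1/Q)$, and either a next instruction or the exit. The *size* is the total number of pieces, and the *depth* is the length of the longest path.

**Lemma 1.** *There is a program of size $O(qw)$ and depth $2w+O(d^3)$ with the following property. If $|x|\le y\tan(\pi/8)$ and $r\le|z|\le\epsilon^{d+1}$, it takes $z$ to a point of norm $O(|z|/Q)$, staying within $O(\kappa)$ of the origin.*

We prove this in the next three subsections.

*Storing a number in the position of the target*

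Let $b=(b_1,\dots,b_d)$ be the binary digits of $j=\sum_i b_i2^{d-i}$. Put $\xi_i=\kappa4^{-i}$ and $\xi_i'=\xi_{d+1-i}$, and define

$$H_0(b)=X\Big(\sum_l b_l\xi_l\Big),\qquad H_i(b)=Y(b_i\xi_i')\,X(-b_i\xi_i)\,H_{i-1}(b).$$

We represent the target as $z=H_i(b)\zeta$, and call $b$ the *register*, $i$ the *head*, and $\zeta$ the *data*. The head position will be fixed for each instruction. When $b=0$ the data equal the target.

The data will always satisfy $|\zeta|=O(d^2\epsilon)$. The rotations in $H_i(b)$ have total angle $O(\kappa)$, so (M2) gives

$$z=\Big(\sum_{l>i}b_l\xi_l,\ \sum_{l\le i}b_l\xi'_l\Big)+O(d^2\kappa^2).$$

The error is $o(\kappa4^{-d})$. Therefore $b_{i+1}=1$ exactly when $x>\frac23\xi_{i+1}$, and $b_i=1$ exactly when $y>\frac23\xi_i'$. This provides the following operations, none of which changes $\zeta$.

* One instruction moves the head one place in either direction. It reads the relevant bit and applies $H_{i\pm1}H_i^{-1}$.
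* With the head at 0, the rotation $X(\pm\xi_i)$ changes a bit whose value is known.
* With the head at 0, the register is erased in $d$ instructions. For $i=1,\dots,d$, apply $X(-\xi_i)$ if $x>\frac23\xi_i$.
* With the head at 0, one instruction reads the sign of the second coordinate of $\zeta$, since $X(t)$ preserves that sign.

*Displacements of every scale*

Fix a plane vector $v$ with $0<|v|\le2$. We construct a routine Shift$(v)$, of size $O(d^2)$, that starts and ends with the head at 0, preserves the register $j$, and acts on the data by

$$\zeta\mapsto\zeta+\rho_jv+O(\rho_j|v|/Q^2). \qquad (M4)$$

Take a complete binary tree with leaves $1,\dots,d$ in order. Label its root by $\hat v/|v|$. Label the children of a node with label $u$ by orthonormal vectors $u',u''$ with $u'\times u''=u$. Let $u_i$ be the label of leaf $i$. Put $\epsilon_i=\epsilon\,4^{-b_i2^{d-i}}$, with an additional factor $|v|$ for $i=1$. Then $\prod_i\epsilon_i=\rho_j|v|$.

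With the head at $i$, one instruction reads $b_i$ and applies $\exp(\pm\epsilon_iu_i)$ to $z$. This multiplies the data by $A_i^{\pm1}$, where

$$A_i=\exp\big(\epsilon_iH_i(b)^{-1}u_i\big)=\exp\big(\epsilon_i(u_i+O(\kappa))\big).$$

While $b$ is fixed, $A_i$ is exactly the same rotation at every use. The register therefore does not disturb the cancellations in a commutator.

Assign $A_i$ to leaf $i$, and to each internal node the commutator of its children. A node of height $h$ and label $u$ then carries $\exp(\Pi\,(u+E))$, where $\Pi$ is the product of the $\epsilon_i$ below it and $|E|\le E_h$. Here $E_0=O(\kappa)$, and (M3) gives $E_{h+1}\le3E_h+O(\epsilon)$. At the root the error is $O(d^2\kappa)\le Q^{-2}$. Together with (M2) this proves (M4).

The word at the root has $d^2$ letters, each of angle at most $2\epsilon$. We only apply it, or its inverse, to data of size $O(\epsilon)$, so $|\zeta|=O(d^2\epsilon)$ throughout. Including head movements, the word for $m$ consecutive leaves costs $T(m)\le4T(m/2)+O(m)$ instructions. Hence $T(d)=O(d^2)$. The inverse word has the same cost and undoes the shift exactly.

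*Contracting the eccentricity*

We first measure the scale. Let $0<\sigma\le2$, let the register be zero, and suppose $\sigma\rho_{2^d}\le y\le\sigma\rho_0$. The routine Search$(\sigma)$ does the following for $i=1,\dots,d$. It sets $b_i=1$, applies Shift$((0,-\sigma))$, tests whether the second coordinate of the data is negative, and undoes the shift. If the test failed, it resets $b_i=0$. The outcome is remembered by using two copies of the undoing code. The size is $O(d^3)$, and the data are unchanged.

By (M4), success at register value $j$ implies $y\le1.1\sigma\rho_j$, and failure implies $y\ge0.9\sigma\rho_j$. For the final value $j$, either $j=0$ or the test at $j$ succeeded. Also, either $j=2^d-1$ or the test at $j+1$ failed. In all cases,

$$0.2\,\sigma\rho_j\le y\le1.1\,\sigma\rho_j. \qquad (M5)$$

Now let $v=(\pm1,1)$, and let $\pi_v$ be the orthogonal projection on $v$. Suppose the register is zero, $y\ge|z|/2$, and $r/4\le|z|\le2\epsilon^{d+1}$. The routine Project$(v)$ has three stages.

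1. Apply Search$(1/Q)$ and Shift$(v)$, and erase the register. The hypothesis of Search holds because $\rho_{2^d}\le4^{-L}\le r/8$ and $2\epsilon\le1/Q$. By (M5), $Q|z|/2.2\le\rho_j\le5Q|z|$. The target is now at
$$z_1=\rho_jv+z+O(\rho_j/Q^2),$$
which makes an angle at most $2/Q$ with $v$.

2. For $l=1,\dots,w$, use one instruction that cuts the sector of half-angle $2q^{1-l}/Q$ around $v$ into $q$ equal wedges. Each wedge is rotated about $e$ so that it is centered on $v$. The rest of the plane is one unused piece. This stage preserves the norm and reduces the angle with $v$ to at most $2/Q^2$. Since $|z_1|=|\rho_jv+\pi_vz|+O(\rho_j/Q^2)$, the target is now at
$$z_2=\rho_jv+\pi_vz+O(\rho_j/Q^2).$$

3. Apply Search$(2)$ and Shift$(-v)$, and erase the register. The second coordinate of $z_2$ is $\rho_j(1+O(1/Q))$. So the hypothesis of Search holds, and (M5) forces it to return the same $j$.

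The result is $\pi_vz+O(|z|/Q)$.

For Lemma 1, apply Project$((1,1))$ and then Project$((-1,1))$. The initial $z$ makes an angle at most $3\pi/8$ with $(1,1)$. Its projection is thus a positive multiple of $(1,1)$ of norm at least $0.38|z|$, and the second call satisfies its hypothesis. The two directions are orthogonal, so the final point is $O(|z|/Q)$. The fans contribute $2w$ instructions of $q+1$ pieces each, and everything else has size $O(d^3)$. This proves Lemma 1. ∎

*Laying the program out on the retina*

The retina has four parts. Let $\ell_0\le R/10$ be a small constant, put $\ell_i=\ell_0L^{-i/2}$, and let $S_i$ be the square $\max(|x|,|y|)\le\ell_i$. Let $m$ be the first index with $2\ell_m\le\epsilon^{d+1}$. Then $m=O(dw\ln q/\lambda)=O(w\ln q)$. The axes and diagonals divide the plane into eight sectors.

**Stations.** Take eight copies of the program, conjugated by rotations about $e$ so that one copy serves each sector. Give their instructions distinct angles $\phi\in[R/3,R/2]$, at least $c/(qw)$ apart, and give the exit the angle 0. Let $U$ be the square of half-side $Q^{-1/2}$ centered at the origin. The *station* of an instruction is $X(\phi)U$. Stations are much smaller than their spacing.

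Suppose a piece of the instruction prescribes the rotation $h$ and a successor with angle $\phi'$. Intersect the piece with $U$, move it by $X(\phi)$, and cut it into $O(1)$ triangles. Give these the saccade

$$g=X(\phi')\,h\,X(-\phi). \qquad (M6)$$

**Center.** Each of the eight triangles of $S_m$ has the saccade $X(\phi')$, where $\phi'$ is the angle of the entry of its copy. By Lemma 1, a target in $S_m$ outside AC runs through the program and returns to $S_m$ with $|z|$ multiplied by $O(1/Q)$.

**Rings.** For $i<m$, cut $S_i\setminus S_{i+1}$ into eight trapezoids, one per sector, and each of these into two triangles. If $v$ is the unit bisector of the sector, use the saccade $\exp(-\ell_{i+1}\hat v/2)$. Here $|z|\ge\ell_{i+1}$, and $z$ is within $\pi/8$ of $v$. By (M2), the saccade reduces $|z|$ by at least $\ell_{i+1}/4$ when $\ell_0$ is small. So each ring is used $O(L^{1/2})$ times.

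**Background.** What remains is the complement of $O(qw)$ disjoint convex quadrilaterals. Overlay a fixed fine triangulation of the sphere and triangulate the faces. This gives $O(qw)$ triangles of diameter at most $\ell_0/2$. Each has a torsion-free saccade taking one of its points to $e$. Afterwards $|z|<\ell_0$, and the background is not visited again.

A target may also start inside a station, in a state that the program would never produce. Each saccade (M6) then lands within $O(Q^{-1/2})$ of the center of the successor station, or of $e$, and so in no other station. Since the program is acyclic, the target reaches one of the other three parts within $2w+O(d^3)$ saccades.

The retina thus has $O(qw)$ pixels. No target leaves the field, and every target needs at most $L/(w\ln q-O(1))+2$ passes through the program. The total number of saccades is at most

$$\frac{2L}{\ln q}\big(1+O(d^3/w)\big)+O(L^{1/2}w\ln q). \qquad (M7)$$

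For Theorem 1(a), take $q=2$ and $w=d^3$. For (b), put $F=N/\lambda^3$ and take $w=d^3\lceil\ln F\rceil$ and $q=\lfloor cF/\ln F\rfloor$. Then $\ln q=(1-o(1))\ln F$, and the last term of (M7) is $O(L^{1/2}\lambda^5)$, which is negligible.

*Removing torsion*

Only the saccades (M6) can have torsion. We split each into two torsion-free ones. Give each pixel of a station its own relay station $X(\phi'')U$, choosing all angles so that the spacing is still at least $c/(qw)$.

Represent rotations by quaternions, with $\mathbf k$ along $e$. Torsion-free rotations are those with no $\mathbf k$ component, and $X(\phi)=\cos(\phi/2)+\mathbf j\sin(\phi/2)$. Put $t_0=X(\phi''-\phi)$, and let $t$ be the normalization of $t_0+\delta\,\mathbf i$. Then $t$ is torsion-free, and $gt^{-1}$ is proportional to $g\bar t_0-\delta\, g\mathbf i$.

The $\mathbf k$ component of $g\bar t_0$ is $O(1/Q)$. That of $g\mathbf i$ is $-\sin((\phi'-\phi)/2)+O(1/Q)$, which has size at least $c/(qw)$. Hence some $\delta=O(qw/Q)$ makes $gt^{-1}$ torsion-free.

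Give the pixel the saccade $t$, and the two triangles of its relay the saccade $gt^{-1}$. Since $\delta$ and $\kappa$ are $o(Q^{-1/2})$, a run that began in the center lands inside the relay and continues exactly as before. Other runs leave the stations by the same acyclicity argument. The number of pixels remains $O(qw)$, and the bound (M7) at most doubles. This completes the proof of Theorem 1. ∎

*Critical lengths*

We turn to an arbitrary retina. The idea of the lower bound is that short sequences of saccades create figures of only a few sizes. At all other scales the target can be located quickly only by a succession of ever sharper corners, and there are few such successions.

Fix an integer $W\ge1$. Let $\mathcal U$ consist of the vectors $\pm g_{i_1}^{-1}\cdots g_{i_t}^{-1}u$, where $0\le t<W$ and $u$ is the unit normal of the great circle through a side of a pixel. A *critical length* is a nonzero number

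$$\frac{|\det(u_1,u_2,u_3)|}{\big(|u_1-u_2|^2+|u_1-u_3|^2\big)^{1/2}},\qquad u_1,u_2,u_3\in\mathcal U. \qquad (M8)$$

Let $K$ be the number of octaves $[2^i,2^{i+1})$, $i\in\mathbb Z$, that contain a critical length.

**Lemma 2.** *We have $K\le(6N^{W+1})^3$ and $K\le(2W)^{CN}$.*

The first bound counts triples. For the second, consider the $18N$ entries of the matrices $g_i$ and of the normals. The determinant and the sum of squares in (M8) are integer polynomials in these entries. Their degree is at most $3W$, and the absolute values of their coefficients sum to at most $B=e^{O(W)}$. There are $\mu\le(3W+1)^{18N}$ monomials.

Any $\mu+1$ such polynomials satisfy a nontrivial linear relation. By Cramer's rule its coefficients can be taken to be integers of size at most $B^\mu$. Their absolute values therefore cannot all be nonzero with pairwise ratios above $\mu B^\mu$, since the term with the largest value could not be cancelled.

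A maximal family of values separated by this ratio thus has at most $\mu$ members. So all nonzero values lie in $O(\mu^2\ln B)$ octaves, and the quotients (M8) lie in $O((\mu^2\ln B)^2)$ octaves. ∎

*Corners along a chord*

Group the saccades into *blocks* of $p\le\lambda$, and into *windows* of $W$, where $p$ divides $W$. Let $k$ be the least multiple of $p$ that is at least the mean $n$. We may assume $k\le L^2$, since otherwise Theorem 2 is immediate. We discard the null set of targets that ever meet the great circle through a side.

The targets with a given itinerary of length $t$ form a convex cell, the intersection of $3t$ open hemispheres. Its normals are those of the visited pixels, pulled back to the initial frame. Different itineraries of the same length have disjoint cells.

Choose a random target $z$, now regarded as a unit vector, and a uniform unit tangent $\tau$ at $z$. Call the pair *regular* if, among the $3k$ normals of its cell, every $u$ with $|u\cdot z|\le1/2$ has $|u\cdot\tau|\ge L^{-5}$. The normals depend only on $z$, so the probability of an irregular pair is $O(kL^{-5})=O(L^{-3})$.

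Let $J_0$ be the chord of the field through $z$ in direction $\tau$. Let $J_t$ be its intersection with the cell of $z$ after $t$ blocks. These are nested arcs. Call block $t$ *sharp* if $J_t$ shares no endpoint with $J_{t-1}$ and $|J_t|\le|J_{t-1}|/2$.

The endpoints of a sharp arc lie on two of the $3p$ great circles contributed by its block. The *corner* of the block consists of its $p$ pixels and this pair of sides, with ties broken by a fixed rule. There are at most $P=N^p\binom{3p}{2}$ corners.

The *angle* of the corner is the angle between the two normals, both oriented to have positive component along $\tau$. One of them then points into the cell and the other out of it. The angle therefore depends only on the corner, and not on the chord or on the earlier saccades.

**Lemma 3.** *For a regular pair, the sequence of angles of the sharp blocks splits into at most*

$$D=\lceil k/W\rceil+\lceil C(K+1)\lambda\rceil$$

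*strictly decreasing runs.*

Consider two successive sharp blocks in the same window, with arcs $J\supset J'$ and angles $\theta,\theta'$. Suppose $|J|\le1/2$ and $\theta'\ge\theta$. We show that $|J|$ is within a factor $L^{O(1)}$ of a critical length.

Write the points of $J$ as directions of $z+s\tau$. Let the endpoints of $J$ be $s_1<s_2$, and those of $J'$ be $s_3<s_4$. On $J$ the coordinate $s$ stretches arc length by a factor between 1 and $\sec^2(1/2)<1.3$. So at least a third of $[s_1,s_2]$ lies outside $[s_3,s_4]$.

Let $u_i$ be the oriented normal at $s_i$, and put $\nu_i=u_i/(u_i\cdot\tau)$. In the orthonormal basis $(\tau,z\times\tau,z)$,

$$\nu_i=(1,m_i,-s_i),\qquad |\nu_i|\le L^5,$$

where the bound follows from regularity. On the convex set of vectors with first coordinate 1 and norm at most $L^5$,

$$L^{-10}|\nu-\nu'|\le\angle(\nu,\nu')\le|\nu-\nu'|. \qquad (M9)$$

Let $\bar\nu_3,\bar\nu_4$ be the points of the segment $\nu_1\nu_2$ with third coordinates $-s_3,-s_4$. Angles add along this segment. Applying (M9) to its two end pieces gives

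$$\angle(\bar\nu_3,\bar\nu_4)\le\theta-\tfrac13L^{-10}|\nu_1-\nu_2|.$$

But $\angle(\nu_3,\nu_4)=\theta'\ge\theta$. So for one of the indices 3 and 4, say 3,

$$\Delta:=|\nu_3-\bar\nu_3|\ge\tfrac16L^{-10}|\nu_1-\nu_2|>0 .$$

By the triangle inequality,

$$\Delta\le|\nu_1-\nu_2|+|\nu_1-\nu_3|\le13L^{10}\Delta .$$

The vectors $\nu_3$ and $\bar\nu_3$ differ only in the second coordinate, so

$$|\det(\nu_1,\nu_2,\nu_3)|=(s_2-s_1)\Delta .$$

Replacing the $\nu_i$ by the $u_i$ changes the determinant and the distances by factors $L^{O(1)}$. Hence the quotient (M8) is within a factor $L^{O(1)}$ of $|J|$. Both blocks lie in one window, so a single rotation carries $u_1,u_2,u_3$ into $\mathcal U$. The quotient is therefore a critical length, as claimed.

Each sharp block at least halves the arc. Thus only $O((K+1)\lambda)$ sharp arcs are longer than $1/2$ or within a factor $L^{O(1)}$ of a critical length. Cut the sequence after these arcs and at the ends of windows. The resulting runs are strictly decreasing. ∎

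*Proof of the lower bounds*

A strictly decreasing run is determined by its set of corners. By Lemma 3, a regular pair with $s$ sharp blocks therefore has one of at most $\binom{PD}{s}$ sequences of corners.

The pair is regular and acquired within $k$ saccades with probability at least $1/(k+1)-O(L^{-3})$. So for some $s$, this happens with exactly $s$ sharp blocks with probability at least $L^{-5}$. We bound this probability in two ways.

First fix the oriented chord. Each block is sharp, or keeps the first endpoint of the previous arc, or keeps the last endpoint, or keeps more than half of the arc. In each of the last three cases there is at most one possible continuation of the itinerary. There are thus at most $4^{k/p}\binom{PD}{s}$ itineraries, each containing acquired points of total length at most $2r(k+1)$. The uniform measure on unit tangent vectors is arc length times the uniform measure on oriented great circles. Integrating gives

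$$e^{L}\le L^{O(1)}\,4^{k/p}\binom{PD}{s}. \qquad (M10)$$

Second, let $p=1$ and do not fix the chord. An itinerary is determined by the times of the sharp blocks, their corners, and the other $k-s$ pixels. Each itinerary contains acquired targets of area $O(kr^2)$. Hence

$$e^{2L}\le L^{O(1)}\,2^kN^{k-s}\binom{3ND}{s}. \qquad (M11)$$

For Theorem 2(a), take $p=\lfloor c_0\lambda/(N\ln N)\rfloor$ and $W=pP$. The hypothesis gives $p\ge1$ when $c\le c_0$. By Lemma 2, $\ln(P(K+1))=O(pN\ln N)$, so a small $c_0$ gives $P(K+1)\le L^{1/2}$. Then $PD\le k/p+o(L)$. Using $\binom{PD}{s}\le2^{PD}$ in (M10), we obtain

$$L\le(k/p)\ln8+o(L).$$

Since $n>k-p$, it follows that $n\ge pL/4$. This is Eq. (4).

For Theorem 2(b), we may take $N=\lfloor\lambda^\gamma\rfloor$. Put $p=1$ and $W=\lfloor\lambda/\ln^2\lambda\rfloor$. The first bound of Lemma 2 gives $K\le L^{o(1)}$. We may assume $k=O(L/\ln\lambda)$, since otherwise Eq. (5) holds. By (M1) we also have $k\ge cL/\ln\lambda$. Therefore $D\le2k/W$, and

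$$\binom{3ND}{s}\le\frac{(6k)^s}{s!}\Big(\frac NW\Big)^s\le e^{6k}\Big(\frac NW\Big)^s .$$

As $k=o(L)$, inequalities (M10) and (M11) become

$$L\le s\ln(N/W)+o(L),\qquad 2L\le k\ln N-s\ln W+o(L).$$

Here $\ln W=(1-o(1))\ln\lambda$. The first inequality gives $s\ln\lambda\ge(1-o(1))L/(\gamma-1)$. The second then gives

$$\gamma\,k\ln\lambda\ge\Big(2+\frac1{\gamma-1}-o(1)\Big)L,$$

which is Eq. (5). ∎

For the Corollary, sufficiency follows from Eqs. (2) and (3). Conversely, suppose $\ln N/\ln\lambda\to\gamma_0<\infty$ along a subsequence. If $\gamma_0<1$, Eq. (4) gives $n/L\to\infty$. If $\gamma_0\ge1$, Eq. (5) with $\gamma$ slightly above $\gamma_0$ gives $\liminf n\ln N/L>2$. ∎
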